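\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,bm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dcl}{dcl}

\title{\LARGE\bf On Parametric Rates for Distributed Stochastic\\ Bilevel Optimization with Tame Convex Objectives}
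\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ agents seeks the minimizer of a strongly convex function over the solution set of a convex function. Both functions are averages of smooth, possibly nonconvex, local terms. Each agent draws $N$ unbiased gradient samples with bounded fourth moments. Regularization and error bounds lead to mean squared errors that are polynomially slower than the parametric rate $1/N$. We show that this loss is avoidable for tame objectives. Suppose the two averages are definable in an o-minimal structure with a countable language, as semialgebraic and exp-log functions are. Then one algorithm approaches the exact bilevel solution with mean squared error $O(1/(nN)+e^{-cK})$ in $K\le N$ communication rounds, with no error bound. Its constants depend on the instance, and its final local computation is not claimed to be efficient. For problems whose regularization path is analytic in $\lambda^{1/q}$, which for varying $q$ include all subanalytic problems, we give an explicit method with a uniform, dimension-free error $O(\log^{4q}(nN)/(nN))$ and polylogarithmically many rounds. A minimax lower bound in dimension two shows that the exponent $4q$ is exact. Finally, no algorithm attains $1/N$, or $1/N$ times a fixed power of $\log N$, on every subanalytic instance.
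\end{abstract}

\section{INTRODUCTION AND RELATED WORK}

This paper concerns the simple bilevel problem
\begin{equation}\label{eq:bilevel}
\min_{\bx\in\bR^d}\ f(\bx)\coloneqq\frac1n\sum_{i=1}^n f_i(\bx)
\quad\text{such that}\quad
\bx\in\argmin g,\qquad g\coloneqq\frac1n\sum_{i=1}^n g_i .
\end{equation}
Agent $i$ observes noisy gradients of $f_i$ and $g_i$ and talks only to its neighbors. The average $f$ is strongly convex and the average $g$ is convex, so the solution $\bx^*$ is unique when it exists. The local functions need not be convex. Minimum-norm regression with rank-deficient data has this form, as do constrained problems in which $g_i$ penalizes the constraints of agent $i$.

The standard approach~\cite{yousefian} passes through the \emph{regularization path}
\[
\bx(\lambda)\coloneqq\argmin_{\bx}\ g(\bx)+\lambda f(\bx),\qquad 0<\lambda\le1 .
\]
Tak and Baranwal~\cite{tak} apply stochastic gradient tracking~\cite{pu} with a fixed $\lambda$, under the name BDASG. They study its linear convergence to a neighborhood of $\bx(\lambda)$ without local convexity, and they identify $\bx(\lambda)$ with $\bx^*$ for small $\lambda$. This leaves a basic question. For one strongly convex objective, $N$ samples per agent and $K$ rounds give a mean squared error of order $1/(nN)+e^{-cK}$. Is such a guarantee possible for $\bx^*$ itself?

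Existing results suggest that it is not. A small $\lambda$ reduces the bias but amplifies the noise by up to $1/\lambda$. The bias is usually controlled through a H\"olderian error bound on $g$~\cite{chen}, and sharp bounds of this kind were recently obtained in~\cite{song}. When the bias is $O(\lambda^{\xi})$, regularized stochastic gradient descent approaches the minimum-norm solution with mean squared error $O(N^{-2\xi/(4\xi+3)})$~\cite{kassing}. This is slower than $N^{-1/2}$ for every $\xi$. Even for single-level problems, growth of order $\kappa>2$ by itself permits no worst-case rate better than $N^{-1/(\kappa-1)}$~\cite{ramdas}. Recent stochastic results for nonconvex simple bilevel problems~\cite{cortild} concern stationarity rather than distance to the solution.

In applications, an error bound usually holds because the objective is \emph{tame}, for example semialgebraic or subanalytic. We show that tameness gives much more than the error bound. It allows $\bx^*$ to be recovered stably from points of the path at which $\lambda$ is not very small.

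\noindent\textbf{Contributions}: Under Assumptions~\ref{ass:net}--\ref{ass:funcs} below, with noise level $\sigma$, we prove the following.
\begin{enumerate}
\item Fix an o-minimal structure with a countable language. One algorithm has mean squared error $O(\sigma^2/(nN)+e^{-cK})$, for large $K\le N$, on every instance with definable $f$ and $g$ (Theorem~\ref{thm:definable}). This covers instances with no H\"olderian error bound. The constants depend on the instance, and the result counts samples and rounds only.
\item On classes of instances whose path is a bounded holomorphic function of $\lambda^{1/q}$, an explicit linear combination of BDASG runs has mean squared error $O(\sigma^2\log^{4q}(nN)/(nN))$ for large $N$, uniformly and independently of $d$ (Theorem~\ref{thm:upper}). Every subanalytic instance lies in such a class. For suitable fixed class parameters and $d=2$, this rate is minimax optimal, including the power of the logarithm (Theorem~\ref{thm:minimax}).
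\item Even with instance-dependent constants, the rate $1/N$ in item 1 cannot be improved, and it does not extend to all subanalytic instances (Theorem~\ref{thm:pointwise}). Thus countability cannot be dropped.
\end{enumerate}

Several ingredients have precedents. Growing batches in gradient tracking appear in~\cite{lei}. Richardson extrapolation in a regularization parameter is classical; see~\cite{bach}. Noisy extrapolation of analytic functions is studied in~\cite{demanet}, and clustered nodes are used to stabilize extrapolation in~\cite{low}. Selecting the first hypothesis in a countable list that fits the data is in the spirit of~\cite{cover}. Identification from finitely many experiments appears in~\cite{sontag}. Our lower bounds use Le Cam's method~\cite{tsybakov} and a Fatou argument as in~\cite{antos}. We use the iteration of~\cite{tak}, but none of its estimates.

\noindent\textbf{Mathematical Notations}: Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. For a random vector or scalar, $\|\bv\|_{L^4}=(\bE\|\bv\|^4)^{1/4}$. If $X$ is the matrix with rows $\bx_1,\dots,\bx_n$, then $\bar\bx$ is the mean row, $X^\dagger$ has rows $\bx_i-\bar\bx$, and $|X|=(\frac1n\sum_i\|\bx_i\|^2)^{1/2}$.

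\section{PRELIMINARIES AND PROBLEM FORMULATION}

We first fix the model and then introduce the two notions of tameness used below.

\begin{assumption}\label{ass:net}
The weight matrix $A=[a_{ij}]$ of the undirected graph is symmetric and doubly stochastic, and $\gamma\coloneqq1-\|A-\frac1n\mathbf 1\mathbf 1^\intercal\|>0$. In one \emph{round}, each agent sends at most two vectors in $\bR^d$ to its neighbors.
\end{assumption}

\begin{assumption}\label{ass:noise}
One \emph{sample} by agent $i$ at $\bx$ returns $\nabla f_i(\bx)+\bxi_f$ and $\nabla g_i(\bx)+\bxi_g$. Given the past, each noise vector has mean zero and satisfies $\bE\|\bxi\|^4\le\sigma^4$. Simultaneous samples are put in a fixed order for this purpose.
\end{assumption}

\begin{assumption}\label{ass:funcs}
All gradients $\nabla f_i$ and $\nabla g_i$ are $L$-Lipschitz. The average $f$ is $\mu$-strongly convex. The average $g$ is convex and has a minimizer.
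\end{assumption}

These assumptions hold throughout, and the agents know $n,\gamma,\mu,L$. Note that $\mu\le L$.

\begin{lemma}\label{lem:path}
The path is bounded, and $\bx(\lambda)\to\bx^*$ as $\lambda\to0$.
\end{lemma}
\begin{proof}
We have $g(\bx(\lambda))+\lambda f(\bx(\lambda))\le g(\bx^*)+\lambda f(\bx^*)$ and $g(\bx(\lambda))\ge g(\bx^*)$. Hence $f(\bx(\lambda))\le f(\bx^*)$, and the path is bounded. Every cluster point as $\lambda\to0$ minimizes $g$ and has $f$-value at most $f(\bx^*)$, so it equals $\bx^*$.
\end{proof}

\begin{definition}[Definable functions]
Let $\cR$ be the ordered real field together with a collection of additional functions and relations, called its language. A set or function is \emph{definable} if a first-order formula of $\cR$ with arbitrary real parameters describes it. It is \emph{$\emptyset$-definable} if no parameters are needed. The structure $\cR$ is \emph{o-minimal} if every definable subset of $\bR$ is a finite union of points and intervals.
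\end{definition}

The real field itself gives the semialgebraic functions. Adding $\exp$ gives the o-minimal structure $\bR_{\exp}$~\cite{wilkie}, whose language is finite. It contains every finite expression in real constants, arithmetic operations, $\max$, $\exp$ and $\log$. Examples are the least-squares, Huber, squared hinge, logistic and softmax losses.

\begin{remark}\label{rem:generic}
We use two standard facts about o-minimal structures.
\begin{itemize}
\item Given finitely many $\emptyset$-definable sets and functions, space decomposes into finitely many $\emptyset$-definable cells, compatible with the sets, on which the functions are $C^1$~\cite[Chs.~3 and 7]{dries}.
\item Let $\dcl(S)$ be the set of values of $\emptyset$-definable functions at tuples from $S\subset\bR$. Call a tuple \emph{independent} if no entry is in the $\dcl$ of the others. The operator $\dcl$ has the exchange property~\cite{pillay}. Thus, as in linear algebra, independent tuples extend to bases, and all bases of a set have the same size.
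\end{itemize}
On a cell that is not open, some coordinate is a $\emptyset$-definable function of the preceding ones. An independent tuple therefore lies in an open cell. Consequently, \emph{every $\emptyset$-definable set containing an independent tuple is a neighborhood of it, and every $\emptyset$-definable function defined at that tuple is $C^1$ near it.}
\end{remark}

\begin{definition}[Path classes]\label{def:class}
Let $q\ge1$ be an integer, $\lambda_0\in(0,1]$ and $R>0$. An instance belongs to $\cP(q,\lambda_0,R)$ if
\begin{equation}\label{eq:init}
\|\nabla f_i(\mathbf 0)\|\le LR,\qquad \|\nabla g_i(\mathbf 0)\|\le LR\qquad\text{for all } i,
\end{equation}
and there is a holomorphic $\phi:\{s\in\mathbb C:|s|<1\}\to\mathbb C^d$ with $\|\phi\|\le R$ and $\bx(\lambda_0s^q)=\phi(s)$ for $0<s<1$.
\end{definition}

We call a function \emph{subanalytic} if its restriction to every compact cube is globally subanalytic~\cite{valette}. This includes all real-analytic and all semialgebraic functions. The globally subanalytic sets form an o-minimal structure, whose language of restricted analytic functions is uncountable.

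\begin{lemma}\label{lem:puiseux}
If $f$ and $g$ are subanalytic, then the instance belongs to some class $\cP(q,\lambda_0,R)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:path}, the graph of the path is defined inside a compact cube by $\nabla g(\bx)+\lambda\nabla f(\bx)=\mathbf 0$ and $0<\lambda\le1$. It is therefore globally subanalytic. By Puiseux's lemma~\cite[Sec.~1.8]{valette}, a bounded globally subanalytic function of small $\lambda>0$ is a convergent power series in $\lambda^{1/q}$ for some $q$. Take a common $q$ for all coordinates, a small $\lambda_0$ and a large $R$.
\end{proof}

\begin{lemma}\label{lem:L4}
If $\bp,\bxi\in L^4$ and $\bE[\bxi\mid\bp]=\mathbf 0$, then $\|\bp+\bxi\|_{L^4}^2\le\|\bp\|_{L^4}^2+4\|\bxi\|_{L^4}^2$.
\end{lemma}
\begin{proof}
Expanding and using the Cauchy--Schwarz inequality gives
\[
\|\bp+\bxi\|^4\le\|\bp\|^4+4\|\bp\|^2\langle\bp,\bxi\rangle+8\|\bp\|^2\|\bxi\|^2+3\|\bxi\|^4 .
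\]
The second term has mean zero. The mean of the others is at most $(\|\bp\|_{L^4}^2+4\|\bxi\|_{L^4}^2)^2$.
\end{proof}

\section{MAIN RESULTS}

Both of our methods have two stages. The network first estimates a few points of the path. Each agent then computes an estimate of $\bx^*$ from its own copies of these points. We analyze the common first stage, then the two second stages, and finally prove the lower bounds.

\subsection{Estimating one point of the path}

Algorithm~\ref{alg:inner} is BDASG with growing batches, followed by averaging. It is applied to $b_i\coloneqq(g_i+\lambda f_i)/2$, with
\begin{equation}\label{eq:step}
\alpha=\frac{\gamma^4\mu\lambda}{800nL^2},\qquad
\rho=\rho(\lambda)\coloneqq\frac{\alpha\mu\lambda}{2}=\frac{\gamma^4\mu^2\lambda^2}{1600nL^2}.
\end{equation}

\begin{algorithm}
\caption{$\textsc{Track}(\lambda,N,K)$}\label{alg:inner}
\begin{algorithmic}[1]
\State \textbf{Initialize}: $\bx_i(0)=\by_i(-1)=\bh_i(-1)=\mathbf 0$.
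\For{$k=0,\dots,K-1$}
\State $B_k\gets\lceil \frac{N\rho}{8}(1-\frac\rho4)^{K-1-k}\rceil$
\State $\bh_i(k)\gets$ mean of $B_k$ fresh samples of $\nabla b_i(\bx_i(k))$
\State $\by_i(k)\gets\sum_ja_{ij}\by_j(k-1)+\bh_i(k)-\bh_i(k-1)$
\State $\bx_i(k+1)\gets\sum_ja_{ij}\bx_j(k)-\alpha\by_i(k)$
\EndFor
\State Average for $K$ more rounds. Agent $i$ returns row $i$ of $A^KX(K)$, denoted $\tilde\bx_i$.
\end{algorithmic}
\end{algorithm}

The next lemma separates the error into a nonrandom transient and a noise term. Theorem~\ref{thm:definable} needs this separation.

\begin{lemma}\label{lem:inner}
Suppose that~\eqref{eq:init} holds, $\|\bx(\lambda)\|\le R$, and $1/\rho\le K\le N/2$. Then Algorithm~\ref{alg:inner} uses $2K$ rounds and at most $N$ samples per agent. There is a random variable $Z\ge0$ such that, for all $i$,
\[
\|\tilde\bx_i-\bx(\lambda)\|\le2Re^{-\rho K/2}+Z,\qquad
\|Z\|_{L^4}\le\frac{72\,\sigma}{\mu\lambda\sqrt{nN}} .
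\]
\end{lemma}
\begin{proof}
The number of samples is $\sum_kB_k\le K+N/2\le N$. Put $\omega=\gamma^3/(100n)$. From~\eqref{eq:step},
\begin{equation}\label{eq:ident}
\frac{\alpha^2L^2}{\rho}=\frac{\gamma\omega}{4},\qquad
\frac{5\alpha L}{\gamma}\le\frac\gamma2,\qquad \rho\le\frac\gamma2 .
\end{equation}

\emph{Step 1: pathwise recursions.} Let $H$ have rows $\bh_i$, and let $G$ have rows $\nabla b_i(\bx(\lambda))$. The mean row of $G$ is zero. Set $\Delta=H-G$ and $W=Y-\Delta$. Then $W(0)=G$ and
\[
W(k+1)=AW(k)+(A-I)\Delta(k),
\]
so $W(k)$ has mean row zero for all $k$. Let $\Xi(k)$ be the matrix of batch noises, and define
\[
e_k=\|\bar\bx(k)-\bx(\lambda)\|,\qquad
u_k=|X^\dagger(k)|+\frac{2\alpha}{\gamma}|W(k)|,\qquad \nu_k=|\Xi(k)| .
\]
We have
\begin{align*}
|\Delta(k)|&\le L(e_k+|X^\dagger(k)|)+\nu_k,\\
|X^\dagger(k+1)|&\le(1-\gamma)|X^\dagger(k)|+\alpha|W(k)|+\alpha|\Delta(k)|,\\
|W(k+1)|&\le(1-\gamma)|W(k)|+2|\Delta(k)| .
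\end{align*}
Together with~\eqref{eq:ident}, these give
\begin{equation}\label{eq:u}
u_{k+1}\le\Big(1-\frac\gamma2\Big)u_k+\frac{5\alpha}{\gamma}(Le_k+\nu_k).
\end{equation}
The mean of the $b_i$ is $L$-smooth and $(\mu\lambda/2)$-strongly convex, so its gradient step of length $\alpha$ is a $(1-\rho)$-contraction. Hence
\begin{equation}\label{eq:e}
\bar\bx(k+1)-\bx(\lambda)=\bp_k-\alpha\bar\bxi(k),\qquad
\|\bp_k\|\le(1-\rho)e_k+\alpha Lu_k,
\end{equation}
where $\bp_k$ is determined before batch $k$ is drawn.

\emph{Step 2: removing the transient.} Let $D_k=R(1-\rho/2)^k$ and $U_k=\rho D_k/(2\alpha L)\le D_k$. By~\eqref{eq:ident}, $(5\alpha L/\gamma)D_k\le(\gamma/4)U_k$. Therefore
\[
(1-\rho)D_k+\alpha LU_k=D_{k+1},\qquad
\Big(1-\frac\gamma2\Big)U_k+\frac{5\alpha L}{\gamma}D_k\le U_{k+1}.
\]
Define $e_k'=(e_k-D_k)_+$ and $u_k'=(u_k-U_k)_+$. Since $e_0\le R$ and $u_0\le4\alpha LR/\gamma\le U_0$, we have $e_0'=u_0'=0$. Inequality~\eqref{eq:u} also holds with $e',u'$ in place of $e,u$.

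Let $\bp_k'$ be $\bp_k$ minus its projection onto the centered ball of radius $D_{k+1}$. Then~\eqref{eq:e} gives
\[
e_{k+1}'\le\|\bp_k'-\alpha\bar\bxi(k)\|,\qquad
\|\bp_k'\|\le(1-\rho)e_k'+\alpha Lu_k' .
\]

\emph{Step 3: moments.} Repeated use of Lemma~\ref{lem:L4} gives $\|\bar\bxi(k)\|_{L^4}^2\le4\sigma^2/(nB_k)$ and $\|\nu_k\|_{L^4}^2\le4\sigma^2/B_k$. We apply that lemma once more, together with $((1-t)v+w)^2\le(1-t)v^2+w^2/t$ for $0<t<1$. This yields
\begin{align*}
\|e_{k+1}'\|_{L^4}^2&\le(1-\rho)\|e_k'\|_{L^4}^2+\frac{\gamma\omega}{4}\|u_k'\|_{L^4}^2+\frac{16\alpha^2\sigma^2}{nB_k},\\
\omega\|u_{k+1}'\|_{L^4}^2&\le\Big(1-\frac\gamma2\Big)\omega\|u_k'\|_{L^4}^2+\frac{\alpha^2L^2}{n}\|e_k'\|_{L^4}^2+\frac{4\alpha^2\sigma^2}{nB_k}.
\end{align*}
By~\eqref{eq:ident}, the quantity $V_k=\|e_k'\|_{L^4}^2+\omega\|u_k'\|_{L^4}^2$ satisfies $V_0=0$ and $V_{k+1}\le(1-\rho/2)V_k+20\alpha^2\sigma^2/(nB_k)$. Since $1-\rho/2\le(1-\rho/4)^2$,
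\[
V_K\le\frac{160\alpha^2\sigma^2}{\rho nN}\sum_{j\ge0}\Big(1-\frac\rho4\Big)^j=\frac{2560\,\sigma^2}{\mu^2\lambda^2nN}.
\]

\emph{Step 4: averaging.} From $K\ge1/\rho\ge1600n/\gamma^4$ we get $n(1-\gamma)^{2K}\le n/(\gamma K)^2\le\omega$. Thus
\[
\|\tilde\bx_i-\bx(\lambda)\|\le e_K+\sqrt\omega\,u_K\le2D_K+Z,\qquad Z\coloneqq e_K'+\sqrt\omega\,u_K' .
\]
Finally, $\|Z\|_{L^4}^2\le2V_K$ and $5120\le72^2$.
\end{proof}

\subsection{The parametric rate for definable problems}

The solution $\bx^*$ does not depend continuously on $g$. An arbitrarily small perturbation can collapse the set $\argmin g$ to a point. We show that definable paths nevertheless fall into countably many families, in each of which the limit is a Lipschitz function of finitely many points of the path.

\begin{definition}[Predictor]
A \emph{predictor} consists of a finite set $I$ of positive integers, a compact box $\cB\subset\bR^I$, and continuous functions $\pi_1,\pi_2,\ldots:\cB\to\bR$. We require that $\pi_l(\bu)=u_l$ for $l\in I$, and that $\pi_l$ converges pointwise to a Lipschitz function $\pi_\infty$. If $I$ is empty, $\cB$ is a point. The predictor \emph{explains} a sequence $(z_l)$ if some $\bu\in\cB$ satisfies $\pi_l(\bu)=z_l$ for all $l$. In that case $\bu=(z_l)_{l\in I}$ and $\pi_\infty(\bu)=\lim_l z_l$.
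\end{definition}

\begin{lemma}\label{lem:list}
Let $\cR$ be o-minimal with a countable language. There is a countable list of predictors such that, for every definable $z:(0,1]\to\bR$ with a finite limit at $0$, some predictor in the list explains the sequence $z_l=z(1/l)$.
\end{lemma}
\begin{proof}
\emph{Step 1: choosing the indices.} Let $z$ be defined with a finite tuple $\theta$ of parameters. Rational numbers are $\emptyset$-definable, so every $z_l$ lies in $\dcl(\theta)$. Choose a maximal independent subfamily $\bu=(z_l)_{l\in I}$. It has at most as many entries as $\theta$. By maximality and exchange, $z_l=\psi_l(\bu)$ for $\emptyset$-definable functions $\psi_l$. For $l\in I$, take $\psi_l$ to be the coordinate function.

Extend $\bu$ to a basis $(\bu,\bv)$ of $\dcl(\theta)$. Then $z(\lambda)=\Phi(\bu,\bv,\lambda)$ for a $\emptyset$-definable function $\Phi$. We extend $\Phi$ and the $\psi_l$ by zero, so that they are defined everywhere.

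\emph{Step 2: eliminating $\bv$.} For each $l$, the identity $\Phi(\bu',\bv',1/l)=\psi_l(\bu')$ holds at the independent tuple $(\bu,\bv)$. By Remark~\ref{rem:generic}, it holds nearby. Hence the definable set
\[
\{\lambda\in(0,1]:\ \Phi(\bu,\cdot,\lambda)\text{ is constant near }\bv\}
\]
contains every $1/l$. By o-minimality, it contains $(0,1/l_0)$ for some integer $l_0$.

Now consider the pairs $(\bu',\bv')$ such that, for every $\lambda\in(0,1/l_0)$, the function $\Phi(\bu',\cdot,\lambda)$ is constant near $\bv'$. They form a $\emptyset$-definable set containing $(\bu,\bv)$. This set therefore contains $\{\bu\}\times O$ for an open ball $O$ around $\bv$. For each $\lambda\in(0,1/l_0)$, the function $\Phi(\bu,\cdot,\lambda)$ is locally constant on $O$, hence constant on $O$.

Choose a rational point $\bv_0\in O$ and put $\Phi_0(\bu',\lambda)=\Phi(\bu',\bv_0,\lambda)$. Then $\Phi_0$ is $\emptyset$-definable, and
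\[
z(\lambda)=\Phi_0(\bu,\lambda)\qquad\text{for }0<\lambda<1/l_0 .
\]

\emph{Step 3: regularity.} Take a $\emptyset$-definable cell decomposition adapted to $\Phi_0$ and to the set $\{\lambda>0\}$. The point $\bu$ lies in an open base cell. Over that cell, $\Phi_0$ is continuous on a band $0<\lambda<\eta(\bu')$, where $\eta$ is continuous and positive, or identically $+\infty$. After enlarging $l_0$, we may assume that $I\subset\{1,\dots,l_0\}$ and that $\Phi_0$ is continuous on $\cB\times(0,1/l_0)$. Here $\cB$ is a compact box with rational corners and with $\bu$ in its interior.

Put $\pi_l=\psi_l$ for $l\le l_0$ and $\pi_l=\Phi_0(\cdot,1/l)$ for $l>l_0$. The partial function $\pi_\infty=\lim_{\lambda\downarrow0}\Phi_0(\cdot,\lambda)$ is $\emptyset$-definable and is defined at $\bu$. By Remark~\ref{rem:generic}, the functions $\pi_\infty,\pi_1,\dots,\pi_{l_0}$ are all defined and $C^1$ near $\bu$. Shrinking $\cB$ to a smaller rational box around $\bu$ gives a predictor that explains $(z_l)$.

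This predictor is specified by finitely many integers, rationals and parameter-free formulas. Only countably many predictors have this form, and we list them all.
\end{proof}

Fix one such list. Algorithm~\ref{alg:definable} uses the first predictor that fits the data.

\begin{algorithm}
\caption{Definable problems, with sample budget $N$ and round budget $K$}\label{alg:definable}
\begin{algorithmic}[1]
\State $m\gets\lceil\ln K\rceil$. For $l=1,\dots,m$, run $\textsc{Track}\big(1/l,\ N/(2l^2),\ \lfloor K/(4l^2)\rfloor\big)$.
\For{each agent and each coordinate, with local results $\tilde z_1,\dots,\tilde z_m$}
\State Among the first $m$ predictors, find the first with $I\subset\{1,\dots,m\}$ and
\[
\min_{\bu\in\cB}\ \max_{l\le m}\ |\pi_l(\bu)-\tilde z_l|\le1/m .
\]
\State Project $(\tilde z_l)_{l\in I}$ onto $\cB$, apply $\pi_\infty$, and clip the result to $[-m,m]$.
\State Use this number as that coordinate of $\hat\bx_i$, or $0$ if no predictor was found.
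\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:definable}
Let Assumptions~\ref{ass:net}--\ref{ass:funcs} hold. Let $\cR$ be o-minimal with a countable language, and let $f$ and $g$ be definable in $\cR$. There are constants $C_0,C,c,K_0>0$ such that, whenever $K_0\le K\le N$, Algorithm~\ref{alg:definable} uses at most $K$ rounds and $N$ samples per agent, and
\[
\bE\|\hat\bx_i-\bx^*\|^2\le C_0\frac{\sigma^2}{nN}+Ce^{-cK}\qquad\text{for all }i.
\]
The constant $C_0$ depends only on $f$, $g$, $\mu$ and the list. The other constants may also depend on the local functions, the network and $\sigma$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:path}, we can choose $R$ that bounds the path and satisfies~\eqref{eq:init}. Write $K_l=\lfloor K/(4l^2)\rfloor$. For large $K$ and all $l\le m$,
\[
\rho(1/l)K_l\ge\frac{\rho(1)K}{8l^4}\ge1 .
\]
Since also $K\le N$, Lemma~\ref{lem:inner} applies to every run. Both budgets are respected because $\sum_l l^{-2}<2$.

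Fix an agent and a coordinate $z(\cdot)$ of the path. This function is definable, and its limit $z_\infty$ at $0$ is the corresponding coordinate of $\bx^*$. Lemma~\ref{lem:inner} gives
\begin{equation}\label{eq:nodes}
|\tilde z_l-z_l|\le\delta_l+Z_l,\qquad
\delta_l=2Re^{-\rho(1)K/(16l^4)},\qquad
\|Z_l\|_{L^4}\le\frac{102\,l^2\sigma}{\mu\sqrt{nN}} .
\end{equation}
For large $K$ we have $\delta_l\le1/(2m)$ for all $l\le m$. Let $\mathcal E$ be the event that $Z_l\le1/(2m)$ for all $l\le m$. On $\mathcal E$, all the errors in~\eqref{eq:nodes} are at most $1/m$.

Let $j^*$ be the index of the first predictor that explains $(z_l)$. It exists by Lemma~\ref{lem:list}. For any earlier predictor, the compact sets
\[
\{\bu\in\cB:\ |\pi_l(\bu)-z_l|\le2/m\text{ for all }l\le m\}
\]
decrease with $m$ and have empty intersection. They are therefore empty for large $m$. Thus, for large $K$, on $\mathcal E$ the finitely many earlier predictors are rejected and predictor $j^*$ is accepted.

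Let $I$ be the index set of predictor $j^*$, and let $\Lambda$ be the Lipschitz constant of its $\pi_\infty$. Both depend only on the path and the list. We may assume $m\ge R$, so that projection and clipping do not increase errors. On $\mathcal E$, the output $\hat z$ then satisfies
\[
|\hat z-z_\infty|\le\Lambda\sum_{l\in I}(\delta_l+Z_l).
\]
Because $I$ is fixed and finite, \eqref{eq:nodes} bounds the second moment of the right side by an expression of the claimed form.

Off $\mathcal E$, the error is at most $2m$. By Markov's inequality, this event contributes at most
\[
4m^2\sum_{l\le m}(2m)^4\|Z_l\|_{L^4}^4=O\Big(\frac{m^{15}\sigma^4}{\mu^4n^2N^2}\Big).
\]
Since $m\le1+\ln N$ and $N\ge K_0$, this is at most $\sigma^2/(nN)$ once $K_0$ is large. Summing over the coordinates completes the proof.
\end{proof}

\begin{remark}
For $\sigma>0$, the parametric rate is thus reached in $O(\log N)$ rounds. For $\sigma=0$ and $N=K$, convergence to $\bx^*$ is linear. The algorithm is not told any formula, degree or growth exponent, and the local functions need not be definable. Its last stage is a measurable function of the local results. We do not claim that this stage is efficient or, for a general $\cR$, computable.
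\end{remark}

\subsection{An explicit method with a uniform guarantee}

Algorithm~\ref{alg:explicit} replaces the list of predictors by fixed weights. Its nodes are spaced quadratically, which keeps every weight at most $2$ in absolute value. For fixed $q$ and $\lambda_0$, its smallest regularization parameter is only polylogarithmically small.

\begin{algorithm}
\caption{Extrapolated tracking, with inputs $q$, $\lambda_0$ and $N\ge2$}\label{alg:explicit}
\begin{algorithmic}[1]
\State $m\gets\lceil\log_2(nN)\rceil$
\For{$l=1,\dots,m$}
\State $s_l\gets l^2/(2m^2)$, \quad $\lambda_l\gets\lambda_0s_l^q$, \quad $N_l\gets N/(3l^{3/2})$, \quad $K_l\gets\lceil4m/\rho(\lambda_l)\rceil$
\State $\tilde\bx_i^{(l)}\gets\textsc{Track}(\lambda_l,N_l,K_l)$
\EndFor
\State Agent $i$ returns $\displaystyle\hat\bx_i=\sum_{l=1}^mw_l\tilde\bx_i^{(l)}$, where $\displaystyle w_l=\frac{2(-1)^{l-1}(m!)^2}{(m-l)!\,(m+l)!}$.
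\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:net}--\ref{ass:funcs} hold, and let the instance belong to $\cP(q,\lambda_0,R)$. Suppose that
\[
N\ge K^*\coloneqq\frac{30\,m\,(2m^2)^{2q}}{\rho(\lambda_0)},\qquad m=\lceil\log_2(nN)\rceil\ge1 .
\]
Then Algorithm~\ref{alg:explicit} uses at most $K^*$ rounds and $N$ samples per agent, and for all $i$,
\[
\big(\bE\|\hat\bx_i-\bx^*\|^2\big)^{1/2}\le\frac{1250\,(2m^2)^q\,\sigma}{\mu\lambda_0\sqrt{nN}}+\frac{7R}{nN}.
\]
\end{theorem}
\begin{proof}
Since $\rho(\lambda_l)=\rho(\lambda_0)s_l^{2q}$, we have
\[
1/\rho(\lambda_l)\le K_l\le5m/\rho(\lambda_l)\le K^*/(6l^4)\le N_l/2 .
\]
Thus Lemma~\ref{lem:inner} applies to each run. Also $2\sum_lK_l\le K^*$ and $\sum_lN_l\le N$.

The Lagrange weights for evaluating at $0$ from the nodes $s_1,\dots,s_m$ are $\prod_{j\ne l}j^2/(j^2-l^2)$. They equal $w_l$, because
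\[
\prod_{j\ne l}j^2=\frac{(m!)^2}{l^2},\qquad
\prod_{j\ne l}(j-l)=(-1)^{l-1}(l-1)!\,(m-l)!,\qquad
\prod_{j\ne l}(j+l)=\frac{(m+l)!}{2l\cdot l!}.
\]
In particular, $|w_l|=2\binom{2m}{m-l}/\binom{2m}{m}\le2$.

By Lemma~\ref{lem:path}, $\phi(0)=\bx^*$. By Cauchy's estimate, all Taylor coefficients of $\phi$ have norm at most $R$. The weights are exact on polynomials of degree below $m$, and $s_l\le1/2$. Hence
\[
\Big\|\sum_lw_l\phi(s_l)-\bx^*\Big\|\le4R\sum_ls_l^m\le4R\,2^{-m}\sum_{l\le m}e^{-2(m-l)}\le5R\,2^{-m}.
\]
The transients in Lemma~\ref{lem:inner} contribute at most $4mRe^{-2m}\le2R\,2^{-m}$. The noise terms contribute, in $L^4$ and hence in $L^2$, at most
\[
\sum_l\frac{144\,\sigma}{\mu\lambda_l\sqrt{nN_l}}
=\frac{144\sqrt3\,(2m^2)^q\sigma}{\mu\lambda_0\sqrt{nN}}\sum_ll^{3/4-2q}.
\]
The last sum is at most $\sum_ll^{-5/4}\le5$. Adding the three contributions and using $2^{-m}\le1/(nN)$ gives the result.
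\end{proof}

\begin{corollary}\label{cor:adaptive}
One explicit algorithm, given no information about the path, has mean squared error at most $N^{-1+o(1)}$ and uses $N^{o(1)}$ rounds on every instance with subanalytic $f$ and $g$.
\end{corollary}
\begin{proof}
The class $\cP(q,\lambda_0,R)$ grows when $\lambda_0$ decreases or $q$ is replaced by a multiple. For large $N$, let $j$ be the largest integer with $j!\le\ln\ln N$. Run Algorithm~\ref{alg:explicit} with $q=j!$ and $\lambda_0=1/j$. By Lemma~\ref{lem:puiseux}, the instance eventually belongs to the corresponding class with a fixed $R$. Moreover $K^*=\exp(O((\ln\ln N)^2))$. Now apply Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Lower bounds}

In this subsection $\sigma>0$ and $d\le2$. An \emph{algorithm} specifies, for each $N$, any adaptive randomized procedure that draws at most $N$ samples per agent and returns a point $\hat\bx$. Communication and computation are unlimited.

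All agents hold $f_i=f$ and $g_i=g$, and $\bxi_f=\mathbf 0$. The coordinates of $\bxi_g$ are drawn independently with density $(2/\sigma)\cos^2(\pi t/\sigma)$ on $[-\sigma/2,\sigma/2]$. This noise is bounded, as in~\cite{tak}, and satisfies Assumption~\ref{ass:noise}.

\begin{lemma}\label{lem:test}
Consider instances $(f,g^0)$ and $(f,g^1)$ whose solutions are at distance $\Delta>0$. If
\[
\sup_{\bx}\|\nabla g^0(\bx)-\nabla g^1(\bx)\|\le\frac{\sigma}{7\sqrt{nN}},
\]
then, for any algorithm, the probabilities of an error of at least $\Delta/2$ on the two instances sum to at least $1/2$.
\end{lemma}
\begin{proof}
The square root of the one-dimensional noise density has a derivative of $L^2$ norm $\pi/\sigma$. Hence the Hellinger affinity between the noise law and its shift by $\bv$ is at least $1-\pi^2\|\bv\|^2/(2\sigma^2)\ge1-5\|\bv\|^2/\sigma^2$.

This bound holds conditionally on every history. Integrating out the samples from last to first shows that the two transcript laws have affinity at least $(1-\frac{5}{49nN})^{nN}\ge\frac{44}{49}$. Their total variation distance is thus at most $\sqrt{1-(44/49)^2}<1/2$. No output is at distance less than $\Delta/2$ from both solutions, and the claim follows.
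\end{proof}

Both constructions use the Fej\'er polynomials
\[
F_j(s)=\frac{1-T_j(1-2s)}{2j^2s},
\]
where $T_j$ is the Chebyshev polynomial. The identity $F_j(\sin^2\theta)=\sin^2(j\theta)/(j\sin\theta)^2$ gives
\begin{equation}\label{eq:fejer}
F_j(0)=1,\qquad0\le F_j(s)\le\min\{1,(j^2s)^{-1}\}\quad\text{on }(0,1].
\end{equation}
The degree of $F_j$ is below $j$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $C^j$ for an absolute constant $C$.

\begin{theorem}\label{thm:minimax}
For each $q\ge1$ there are $\bar L,\bar\lambda,c_q>0$ with the following property. Let $d=2$, $\mu=1$, $L\ge\bar L$, $\lambda_0\le\bar\lambda$ and $R\ge1$. For every $n$, every $\sigma>0$ and all sufficiently large $N$, every algorithm satisfies
\[
\bE\|\hat\bx-\bx^*\|^2\ge c_q\,\frac{\sigma^2\ln^{4q}(nN)}{nN}
\]
on some semialgebraic instance in $\cP(q,\lambda_0,R)$.
\end{theorem}
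\begin{proof}
We tilt the boundary of a disc near the solution, and arrange that the tilt fades quickly away from the disc. All constants in this proof depend only on $q$, and $\eps>0$ is small.

\emph{Step 1: construction.} Let $P=1-(1-F_j^q)^{3q}$. Then $P-1$ is divisible by $s^{3q}$. By~\eqref{eq:fejer}, on $[0,1]$,
\begin{equation}\label{eq:needle}
0\le P(s)\le1,\qquad s^qP(s)\le3q\,j^{-2q}.
\end{equation}
Fix a semialgebraic $C^2$ function $\zeta:\bR\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-1,1]$. Write points of the plane as $(x,y)$, and set
\[
\beta(y)=\eps\,\zeta(y)P(y_+^{1/q}),\qquad\chi(x)=x\,\zeta(x/\sqrt\eps).
\]
All nonconstant powers of $y_+$ in $P(y_+^{1/q})$ have exponent at least $3$, so $\beta$ is $C^2$. For $y=t^q\in[0,\frac12]$, both $\beta(y)$ and $\beta'(y)$ are polynomials in $t$. Their moduli on the complex unit disc, and the norm $\|\beta\|_{C^2}$, are at most $\eps C_1^j$ for some $C_1>1$. Choose $j=\lfloor\ln(1/\eps)/(8\ln C_1)\rfloor$, so that $\eps C_1^j\le\eps^{7/8}$.

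Define
\[
U^0=y+\tfrac12(x^2+y^2),\qquad U^1=U^0-\chi(x)\beta(y)+\tfrac38\eps^2 .
\]
Let $\Psi(u)=\int_0^u\min\{v_+,1\}\,dv$, and put
\[
f=\tfrac12x^2+\tfrac12(y-1)^2,\qquad g^0=\Psi(U^0),\qquad g^1=\Psi(U^1).
\]
We have $|\chi|\le\sqrt\eps$, $\chi'=O(1)$ and $\chi''=O(\eps^{-1/2})$. The Hessian of $\chi\beta$ is therefore $O(\eps^{3/8})$, and $U^1$ is convex. Hence $g^0$ and $g^1$ are convex and semialgebraic. Their gradients have the form $\Psi'(U)\nabla U$, with $\Psi'(U)=1$ outside a fixed ball. They are thus $\bar L$-Lipschitz and satisfy~\eqref{eq:init} with $R=1$, for some $\bar L\ge1$ independent of $\eps$.

\emph{Step 2: the gradients are close.} Write
\[
\nabla g^1-\nabla g^0=\big(\Psi'(U^1)-\Psi'(U^0)\big)\nabla U^1-\Psi'(U^0)\,(\chi'\beta,\ \chi\beta').
\]
The first term is $O(\eps^{11/8})$, and so is $\chi\beta'$. The function $\chi'\beta$ is supported in $|x|\le\sqrt\eps$, $|y|\le1$, where $\Psi'(U^0)\le\frac32y_++\frac\eps2$. By~\eqref{eq:needle}, $y_+\beta(y)\le3q\eps j^{-2q}$ and $0\le\beta\le\eps$. It follows that
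\begin{equation}\label{eq:close}
\sup\|\nabla g^1-\nabla g^0\|\le\frac{C_2\,\eps}{\ln^{2q}(1/\eps)} .
\end{equation}

\emph{Step 3: the paths are holomorphic.} In the region where $|x|<\sqrt\eps/2$ and $0<U^1<1$, the equation $\nabla g^1+\lambda\nabla f=\mathbf 0$ reads
\[
U^1\cdot(x-\beta)+\lambda x=0,\qquad U^1\cdot(1+y-x\beta')=\lambda(1-y).
\]
Eliminating $\lambda$ gives $2x-\beta'x^2=\beta\cdot(1-y)$. Both equations are therefore solved by
\begin{equation}\label{eq:curve}
y=t^q,\qquad
x=\frac{\beta\cdot(1-y)}{1+\sqrt{1-\beta\beta'\cdot(1-y)}},\qquad
\lambda=\frac{U^1\cdot(1+y-x\beta')}{1-y},
\end{equation}
where $U^1=y+\frac12y^2+[\frac12x^2-x\beta+\frac38\eps^2]$.

Regard~\eqref{eq:curve} as a set of holomorphic functions of $t$ on $|t|\le\frac12$. There $x=O(\eps^{7/8})$. The functions $\beta-\eps$, $\beta'$ and $x-\eps/2$ are divisible by $t^q$. So is the bracket in $U^1$, since $\frac18-\frac12+\frac38=0$. By the maximum principle, the bracket divided by $t^q$ tends to zero uniformly as $\eps\to0$. Thus $\lambda=t^qE_\eps(t)$, where
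\[
E_\eps(t)\ \longrightarrow\ \frac{(1+t^q/2)(1+t^q)}{1-t^q}\qquad\text{uniformly on }|t|\le\tfrac12 .
\]
Consequently there is $t_0\in(0,\frac14]$ such that, for all small $\eps$, the map $S(t)=tE_\eps(t)^{1/q}$ satisfies $|S'-1|\le\frac12$ on $|t|\le t_0$. It has a holomorphic inverse on the disc of radius $t_0/2$, which maps positive reals into $(0,t_0)$.

For $t\in(0,t_0)$, the point~\eqref{eq:curve} lies in the region considered above. By strong convexity it equals $\bx(\lambda)$. Composing~\eqref{eq:curve} with $S^{-1}$ shows that $(f,g^1)$ belongs to $\cP(q,\bar\lambda,1)$ with $\bar\lambda=(t_0/2)^q$. Its solution is the value at $t=0$, namely $(\eps/2,0)$. The same calculation with $\beta$ and the constant $\frac38\eps^2$ replaced by zero applies to $(f,g^0)$, whose solution is $(0,0)$.

\emph{Step 4: conclusion.} Take $\eps=c\,\sigma\ln^{2q}(nN)/\sqrt{nN}$ with $c=1/(7\cdot9^qC_2)$. For large $N$ we have $\ln(1/\eps)\ge\frac13\ln(nN)$, so~\eqref{eq:close} is at most $\sigma/(7\sqrt{nN})$. By Lemma~\ref{lem:test}, on one of the two instances the error is at least $\eps/4$ with probability at least $1/4$.
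\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:minimax} determine the minimax error on these classes as $N\to\infty$, up to a factor depending only on $q$ and $\lambda_0$. The hard instances are semialgebraic, so the constants in Theorem~\ref{thm:definable} cannot all be made uniform over such a class. These instances change with $N$. In our last result the instance is fixed.

\begin{theorem}\label{thm:pointwise}
Let $d=1$ and $\mu=L=1$. Fix $n$, $\sigma>0$ and any algorithm.
\begin{enumerate}
\item[(i)] There is a quadratic instance with $\limsup_{N\to\infty}N\,\bE|\hat x-x^*|^2>0$.
\item[(ii)] For every $\kappa\ge0$ there is a subanalytic instance with
\[
\limsup_{N\to\infty}\ \frac{N}{\ln^\kappa N}\,\bE|\hat x-x^*|^2=\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (ii). Let $f(x)=\frac12(x-1)^2$, and choose $q$ with $4(q-1)>\kappa$. For a sequence $\vartheta\in\{0,1\}^{\mathbb N}$, put
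\[
\phi_\vartheta(t)=t+\sum_{j\ge1}\vartheta_j\eps_jF_j(t)^q,\qquad\eps_j=M^{-j}.
\]
For $M$ large enough, the series converges uniformly on the complex disc $|t|\le2$, and both its sum and its derivative have modulus at most $\frac12$ on $[0,1]$.

Let $\tau_\vartheta$ be the inverse of $\phi_\vartheta|_{[0,1]}$, extended by $0$ on the left and by $1$ on the right. Define $g_\vartheta$ by $g_\vartheta'=\tau_\vartheta^q/(2q)$ and $\min g_\vartheta=0$. This function is convex with a $1$-Lipschitz derivative. Its graph consists of two half-lines and an analytic image of $[0,1]$, so it is subanalytic. Its minimizers form $(-\infty,\phi_\vartheta(0)]$, and the bilevel solution is $x_\vartheta^*=\sum_j\vartheta_j\eps_j$.

Suppose that $\vartheta$ and $\vartheta'$ differ only in entry $j$. Their solutions differ by $\eps_j$. Fix $x$ and suppose, by symmetry, that $t=\tau_\vartheta(x)>t'=\tau_{\vartheta'}(x)$. Then $\phi_\vartheta(t)\le x\le\phi_{\vartheta'}(t')$, so
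\[
\tfrac12(t-t')\le\phi_{\vartheta'}(t)-\phi_{\vartheta'}(t')\le\phi_{\vartheta'}(t)-\phi_\vartheta(t)\le\eps_jF_j(t)^q .
\]
By~\eqref{eq:fejer},
\[
|g_\vartheta'(x)-g_{\vartheta'}'(x)|\le\eps_jt^{q-1}F_j(t)^q\le\eps_jj^{-2(q-1)} .
\]
Lemma~\ref{lem:test} therefore applies, for large $j$, with $N_j=\lfloor\sigma^2j^{4(q-1)}/(49n\eps_j^2)\rfloor$.

Let $p_j(\vartheta)$ be the probability of an error of at least $\eps_j/2$ with budget $N_j$. When the entries of $\vartheta$ are independent fair bits, $p_j$ has mean at least $\frac14$. By the reverse Fatou lemma, some $\vartheta$ has $\limsup_jp_j(\vartheta)\ge\frac14$. For this instance, the mean squared error is at least $\eps_j^2/20$ for infinitely many $j$. Since $\ln N_j$ has order $j$, the quantity $\eps_j^2$ has order $\ln^{4(q-1)}(N_j)/N_j$. This proves (ii).

For (i), use $g_\vartheta(x)=\frac12(x-\sum_j\vartheta_j\eps_j)^2$. Changing entry $j$ moves both the solution and the gradient by $\eps_j$. The same argument applies with $N_j=\lfloor\sigma^2/(49n\eps_j^2)\rfloor$.
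\end{proof}

\section{EXAMPLES}

We illustrate the guarantees on two problems. The constants above were not optimized, and we report no simulations.

\noindent\textbf{Distributed Regression with Rank-Deficient Data:} Let $g_i(\bx)=\frac12\|H_i\bx-\mathbf z_i\|^2$ and $f_i(\bx)=\frac12\|\bx\|^2$. Put $Q=\frac1n\sum_iH_i^\intercal H_i$, and let $\lambda_+$ be its smallest positive eigenvalue. Then $\bx(\lambda)=(Q+\lambda I)^{-1}Q\bx^*$. This extends holomorphically to $|\lambda|<\lambda_+/2$ with norm at most $2\|\bx^*\|$. The instance therefore lies in $\cP(1,\min\{1,\lambda_+/2\},R)$ for any $R\ge2\|\bx^*\|$ satisfying~\eqref{eq:init}.

With a single $\lambda$, balancing the bias against the bound of Lemma~\ref{lem:inner} gives mean squared error $O((nN)^{-1/2})$. Algorithm~\ref{alg:explicit} gives $O(\log^4(nN)/(nN))$, without estimating the rank or the null space.

\noindent\textbf{A Problem with No H\"olderian Error Bound:} Let $f(x)=\frac12(x-1)^2$. Let $g(x)=0$ for $x\le0$ and $g(x)=e^{-1/x}$ for $0<x\le\frac12$, continued along its tangent for $x>\frac12$. Then $x^*=0$, and the path solves $x^{-2}e^{-1/x}=\lambda(1-x)$ for small $\lambda$. Thus $x(\lambda)\sim1/\ln(1/\lambda)$, and a polynomially small $\lambda$ leaves a logarithmic bias.

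Both functions are definable in $\bR_{\exp}$. Theorem~\ref{thm:definable} therefore gives mean squared error $O(\sigma^2/(nN)+e^{-cK})$ for this problem. The same algorithm does so for each of its translates and positive rescalings, and for any splitting among the agents that satisfies Assumption~\ref{ass:funcs}.

\section{CONCLUSIONS}

For smooth problems with a strongly convex upper level and a convex lower level, tameness removes the polynomial loss in sample complexity that a degenerate lower level otherwise causes. Problems definable in an o-minimal structure with a countable language admit, instance by instance, a guarantee of the same form as a single strongly convex problem. Subanalytic problems admit the parametric rate up to logarithms, and these logarithms are necessary. On the path classes, their minimax exponent is $4q$.

Two questions remain open. One is whether the last stage of Algorithm~\ref{alg:definable} can be made computationally efficient. The other is how few rounds, as a function of the network and of $q$, suffice for the rate of Theorem~\ref{thm:upper}.

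\end{document}
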